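\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\OUT}{OUT}
\newcommand{\norm}[1]{\|#1\|_2}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{A Short Proof of the Convergence Rate for\\ Surrogate Likelihood Estimation of Ising Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the $\ell_1$-penalized surrogate likelihood estimate of an
Ising model with $p$ nodes from $n$ observations. Kolar and Xing
showed that, for a strongly convex surrogate and a target with $s$
non-zero parameters, its error is
$\mathcal{O}_P(\sqrt{(p+s)\log p/n})$. We prove this with one
inequality and one integral, by replacing the penalty with a linear
function chosen after the sample is seen. The proof uses only the
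Euclidean norm, does not split the error vector and needs no union
bound. It gives the better rate $\sqrt{(p+s\log p)/n}$, in mean
square, for the tuning parameter $c\sqrt{\log p/n}$ with any
$c\geq\sqrt2$. An example shows that the original rate can fail for
every smaller $c$.
\end{abstract}

\section{Introduction}

Markov random fields describe the dependence among many variables
through a graph, which often has to be learned from data. For binary
variables the likelihood contains a sum over exponentially many
configurations. A practical remedy is to substitute a convex surrogate
for the log-partition function and to add an $\ell_1$ penalty that
favors graphs with few edges.

Let $X$ take values in $\{-1,1\}^p$, and suppose that we observe $n$
independent copies of it. Write $\hat\theta^n$ for the penalized
estimate, $\lambda$ for its tuning parameter, $\hat\theta$ for the
maximizer of the population surrogate likelihood, and $s$ for the
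number of non-zero entries of $\hat\theta$. The main theorem of Kolar
and Xing \cite[Theorem 3]{kolar} states that, for a strongly convex
surrogate and $\lambda\asymp\sqrt{\log p/n}$,
\begin{equation}\label{eq:kx}
\norm{\hat\theta^n-\hat\theta}
=\mathcal{O}_P\left(\sqrt{\frac{(p+s)\log p}{n}}\right).
\end{equation}
Their proof takes $\lambda=c\sqrt{\log p/n}$ with a sufficiently large
constant $c$. Our contribution is a simpler proof, valid for all
$c\geq\sqrt2$. We also show that no smaller constant works in general,
so the proof covers every constant for which the theorem is true.

Rates of this form were first obtained for Gaussian models. Rothman et
al.~\cite{rothman} bound the objective term by term on a sphere around
the target, and \cite{kolar} follows their method. Negahban et
al.~\cite{negahban} develop a general theory in which the error is
first confined to a cone. The shortest version we know starts directly
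from the optimality of the estimate; see Rigollet and
H\"utter~\cite{rigollet} for the graphical lasso. All of these
arguments work on an event where $\lambda$ exceeds the noise in every
penalized coordinate. They then cut the error vector into blocks and
compare the $\ell_1$ and $\ell_2$ norms of the blocks.

In this paper we borrow an idea from the denoising literature
instead. The closest work is that of Oymak and
Hassibi~\cite[Lemma 4.2]{oymak}, who bound the error of a penalized
quadratic denoiser by the distance from the noise to the
subdifferential of the penalty. For the $\ell_1$ norm and Gaussian
noise, the mean square of this distance is a familiar quantity
\cite{chandrasekaran,oymak}, going back to the risk of soft
thresholding \cite{donoho}. Neither ingredient is ours. Our
observation is that the argument needs no quadratic loss, no Gaussian
noise and no independence between coordinates, and that it can
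therefore replace the whole proof of \eqref{eq:kx}. We give it in
full; its only outside tools are the inequalities of Cauchy--Schwarz,
Hoeffding and Markov.

\section{Preliminaries}

In this section we fix the notation, which follows \cite{kolar}, and
record the two facts used in Section~\ref{sec:analysis}.

\textbf{Ising models. } Let $V=\{1,\ldots,p\}$ with $p\geq2$, and let
$E$ be the set of candidate edges, typically all $\binom p2$
pairs. Vectors in $\mathbb{R}^d$, $d=p+|E|$, are indexed by
$\beta\in V\cup E$. The potentials are $\varphi_v(x)=x_v$ and
$\varphi_{uv}(x)=x_ux_v$, and the Ising model with parameter
$\theta^*$ has
$\Prob(X=x)\propto\exp\langle\theta^*,\varphi(x)\rangle$.

\textbf{Mean parameters. } Let $\eta^*=\Ex\,\varphi(X)$, let
$\hat\eta^n$ be the sample average of $\varphi$, and call
$w=\hat\eta^n-\eta^*$ the noise. Each $w_\beta$ is a centered average
of $n$ independent $\pm1$ variables. Hence
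\begin{equation}\label{eq:noise}
\Ex w_\beta=0,\qquad \Ex w_\beta^2\leq\frac1n,\qquad
\Prob(|w_\beta|>t)\leq2e^{-nt^2/2}\quad(t\geq0),
\end{equation}
where the last bound is Hoeffding's inequality \cite{hoeffding}.

\textbf{Surrogate log-partition function. } The surrogate is a convex
function $B:\mathbb{R}^d\to\mathbb{R}$. The target $\hat\theta$ is the
non-random solution of $\nabla B(\hat\theta)=\eta^*$; its support is
$S$, and $s=|S|$. If $B$ is strongly convex with modulus $\mu>0$, then
\begin{equation}\label{eq:convex}
B(\hat\theta+\delta)\geq B(\hat\theta)+\langle\eta^*,\delta\rangle
+\frac\mu2\norm{\delta}^2\qquad(\delta\in\mathbb{R}^d).
\end{equation}
This is all that we use of strong convexity. In asymptotic statements
$p$, $s$, $B$ and the distribution may depend on $n$, while $\mu$ is a
constant, as in \cite{kolar}.

\section{Parameter estimation}\label{sec:estimation}

In this section we define the estimate and describe the idea of the
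proof. For $\lambda\geq0$, the estimate $\hat\theta^n$ maximizes the
continuous concave function
\begin{equation}\label{eq:objective}
F(\theta)=\langle\theta,\hat\eta^n\rangle-B(\theta)
-\lambda\sum_{uv\in E}|\theta_{uv}|.
\end{equation}

Without a penalty, \eqref{eq:convex} bounds the error by
$2\norm{w}/\mu$, which is too large because $w$ has about $p^2/2$
entries. A linear penalty $\langle z,\theta\rangle$ would merely
change $w$ into $w-z$. Now the $\ell_1$ penalty has many linear
minorants that touch it at $\hat\theta$: wherever
$\hat\theta_{uv}=0$, any slope in $[-\lambda,\lambda]$ will do. We
choose the slopes that cancel as much noise as possible.

\section{Asymptotic analysis}\label{sec:analysis}

In this section we state and prove the main result. The bound holds
for every sample size and is expressed through
\[
Q=s\lambda^2+\frac{p+s}{n}+\frac{4|E|}{n}\,e^{-n\lambda^2/2}.
\]

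\begin{thm}\label{thm:main}
Let $B$ be strongly convex with modulus $\mu$. Then
$\Ex\norm{\hat\theta^n-\hat\theta}^2\leq4Q/\mu^2$. In particular, if
$\lambda\asymp\sqrt{\log p/n}$ and $\lambda\geq\sqrt{2\log p/n}$, then
\[
\norm{\hat\theta^n-\hat\theta}
=\mathcal{O}_P\left(\sqrt{\frac{p+s\log p}{n}}\right),
\]
and so \eqref{eq:kx} holds.
\end{thm}

\begin{proof}
Put $z_v=0$ at the nodes and $z_{uv}=\lambda\sign(\hat\theta_{uv})$ on
the edges in $S$. On the other edges let $z_{uv}$ be the point of
$[-\lambda,\lambda]$ nearest to $w_{uv}$. The penalty in
\eqref{eq:objective} is at least $\langle z,\theta\rangle$, with
equality at $\theta=\hat\theta$. So, by \eqref{eq:convex},
\begin{equation}\label{eq:key}
F(\hat\theta+\delta)-F(\hat\theta)
\leq\langle w-z,\delta\rangle-\frac\mu2\norm{\delta}^2 .
\end{equation}
By Cauchy--Schwarz the right side is negative when
$\norm{\delta}>\rho:=2\norm{w-z}/\mu$. Thus $F$ attains its maximum,
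and $\norm{\hat\theta^n-\hat\theta}\leq\rho$.

On $V\cup S$ the vector $z$ is not random, so by \eqref{eq:noise}
these coordinates contribute at most $(p+s)/n+s\lambda^2$ to
$\Ex\norm{w-z}^2$. Every other coordinate has
$|w_\beta-z_\beta|=(|w_\beta|-\lambda)_+$ and contributes
\[
\int_0^\infty\Prob\big(|w_\beta|>\lambda+\sqrt t\,\big)\,dt
\leq\int_0^\infty2e^{-n(\lambda^2+t)/2}\,dt
=\frac4n\,e^{-n\lambda^2/2}.
\]
Hence $\Ex\norm{w-z}^2\leq Q$, which proves the first claim. If
$n\lambda^2\geq2\log p$, then $Q\leq s\lambda^2+(3p+s)/n$, and
Markov's inequality gives the second.
\end{proof}

\section{Comparison with earlier results}

In this section we compare Theorem~\ref{thm:main} and its proof with
the earlier analysis. Nothing here is needed for the proof above.

\textbf{Steps of the proof. } The arguments in
\cite{rothman,kolar,rigollet} bound the maximal noise by a union
bound, estimate the unpenalized and penalized parts of
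$\langle w,\delta\rangle$ separately, split the penalty by the
triangle inequality, absorb the $\ell_1$ norm of $\delta$ outside $S$,
convert the $\ell_1$ norm on $S$ into an $\ell_2$ norm, and recombine
the blocks. Here the integral replaces the first step, and
\eqref{eq:key} replaces all the others. The distinction between the
three kinds of coordinates remains, but it concerns only the explicit
vector $w-z$.

\textbf{Probability tending to one. } For large $c$, the argument of
\cite{kolar} gives its bound with a fixed constant and probability
tending to one. This form can also be read off
$\norm{\hat\theta^n-\hat\theta}\leq\rho$, without the integral. If
$\max_\beta|w_\beta|\leq\lambda$, then $w-z$ has at most $p+s$
non-zero entries, each of size at most $2\lambda$, so
\[
\norm{\hat\theta^n-\hat\theta}\leq\rho\leq4\lambda\sqrt{p+s}/\mu .
\]
For $\lambda=c\sqrt{\log p/n}$, \eqref{eq:noise} shows that this event
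fails with probability at most $p(p+1)p^{-c^2/2}$, which tends to zero
as $p\to\infty$ when $c>2$.

\textbf{Local strong convexity. } The surrogates constructed in
\cite{kolar} have the form
\begin{equation}\label{eq:variational}
B(\theta)=\sup_{\eta\in\OUT}\{\langle\theta,\eta\rangle-B^*(\eta)\}
\end{equation}
with a compact set $\OUT$. They grow at most linearly, so for them
strong convexity has to be understood near $\hat\theta$, which is also
the only place where \cite{kolar} uses it. Our proof covers this
reading. Suppose that \eqref{eq:convex}, and hence \eqref{eq:key},
holds only for $\norm{\delta}\leq r$. If $\rho<r$, the closed convex
set $\{\delta:F(\hat\theta+\delta)\geq F(\hat\theta)\}$ contains $0$
and misses the shell $\rho<\norm{\delta}\leq r$, so it lies in the
ball of radius $\rho$. (Convexity is used in the same way in
\cite{rothman}.) Thus a maximizer exists, and all maximizers are
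within $\rho$ of $\hat\theta$. Since
$\Prob(\rho\geq t)\leq4Q/(\mu t)^2$ for all $t>0$, the rate in
Theorem~\ref{thm:main} persists whenever $\sqrt Q/r\to0$. This
includes a fixed $r$ and a rate tending to zero. The bound of the
previous paragraph needs only $r>4\lambda\sqrt{p+s}/\mu$.

\textbf{The tuning constant. } It remains to ask whether
$\lambda\asymp\sqrt{\log p/n}$ could be allowed with an arbitrary
constant. It cannot. Bellec~\cite{bellec} established a critical
tuning parameter for the Lasso, and the following example shows the
same phenomenon in our setting.

\begin{prop}
Let $X$ be uniform on $\{-1,1\}^p$, let $E$ contain all pairs, and let
$B(\theta)=\frac12\norm{\theta}^2$, so that $\hat\theta=0$ and
$s=0$. Take $n=p^2$ and $\lambda=c\sqrt{\log p/n}$ with
$0<c<\sqrt2$. Then, as $p\to\infty$,
\[
\frac{n\norm{\hat\theta^n-\hat\theta}^2}{p\log p}\to\infty
\quad\text{in probability.}
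\]
\end{prop}

\begin{proof}
The objective separates over the coordinates, and
$|\hat\theta^n_{uv}|=(|w_{uv}|-\lambda)_+$. Hence
$n\norm{\hat\theta^n}^2\geq N$, where $N$ counts the pairs with
$\sqrt n\,w_{uv}>x:=c\sqrt{\log p}+1$.

Each $w_{uv}$ is an average of $n$ independent symmetric signs. For
such an average the Berry--Esseen theorem \cite[XVI.5]{feller} states
that $\Prob(\sqrt n\,w_{uv}>x)=1-\Phi(x)+\mathcal{O}(n^{-1/2})$
uniformly in $x$, where $\Phi$ is the standard normal distribution
function. As $\log(1-\Phi(x))\sim-x^2/2$, the main term is
$p^{-c^2/2+o(1)}$. It dominates the error $\mathcal{O}(1/p)$ because
$c^2/2<1$. Therefore $\Ex N=p^{2-c^2/2+o(1)}$, and
$\Ex N/(p\log p)\to\infty$.

For two distinct pairs, $X_uX_v$ and $X_{u'}X_{v'}$ are uncorrelated
symmetric signs, and hence independent. So the $w_{uv}$ are pairwise
independent and $\operatorname{Var}N\leq\Ex N$. By Chebyshev's
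inequality, $\Prob(N<\Ex N/2)\leq4/\Ex N\to0$.
\end{proof}

The example also applies to a surrogate of the form
\eqref{eq:variational}. Taking $\OUT=[-1,1]^d$ and
$B^*(\eta)=\frac12\norm{\eta}^2$ gives a separable convex $B$ that
equals $\frac12\norm{\theta}^2$ on $[-1,1]^d$. The edge estimates
above lie in $(-1,1)$, so they are unchanged.

\section{Conclusion}

We have derived the convergence rate of Kolar and Xing from a single
linear minorant of the penalty. This reduces the estimation error to
the length of an explicit vector, whose mean square is a sum of
one-dimensional terms. The same computation removes the logarithm from
the contribution of the nodes, and it holds down to the tuning
constant $\sqrt2$, below which the rate fails in general.

\begin{thebibliography}{10}
\small

\bibitem{bellec} P.~C. Bellec. The noise barrier and the large signal
bias of the Lasso and other convex estimators. arXiv:1804.01230, 2018.

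\bibitem{chandrasekaran} V.~Chandrasekaran, B.~Recht, P.~A. Parrilo
and A.~S. Willsky. The convex geometry of linear inverse problems.
\emph{Found. Comput. Math.}, 12:805--849, 2012.

\bibitem{donoho} D.~L. Donoho and I.~M. Johnstone. Ideal spatial
adaptation by wavelet shrinkage. \emph{Biometrika}, 81:425--455, 1994.

\bibitem{feller} W.~Feller. \emph{An Introduction to Probability
Theory and Its Applications}, vol.~II, 2nd ed. Wiley, 1971.

\bibitem{hoeffding} W.~Hoeffding. Probability inequalities for sums of
bounded random variables. \emph{J. Amer. Statist. Assoc.}, 58:13--30,
1963.

\bibitem{kolar} M.~Kolar and E.~P. Xing. Improved estimation of
high-dimensional Ising models. arXiv:0811.1239, 2008.

\bibitem{negahban} S.~N. Negahban, P.~Ravikumar, M.~J. Wainwright and
B.~Yu. A unified framework for high-dimensional analysis of
$M$-estimators with decomposable regularizers. \emph{Statist. Sci.},
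27:538--557, 2012.

\bibitem{oymak} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal
denoising. arXiv:1305.2714, 2013.

\bibitem{rigollet} P.~Rigollet and J.-C. H\"utter. High-dimensional
statistics. Lecture notes, arXiv:2310.19244, 2023.

\bibitem{rothman} A.~J. Rothman, P.~J. Bickel, E.~Levina and J.~Zhu.
Sparse permutation invariant covariance estimation.
\emph{Electron. J. Stat.}, 2:494--515, 2008.

\end{thebibliography}

\end{document}
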